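\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{How Many Bits Does Federated Adam Need?\\ Sharp Bounds under Low Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

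\begin{document}
\maketitle

\begin{abstract}
When the loss Hessian has small intrinsic dimension $\cI$, sketching can make the communication of federated learning (FL) nearly independent of the number of parameters $d$. For adaptive methods, however, the available guarantees concern a modified optimizer whose preconditioner is built from sketched gradients, and they promise only a small gradient. They do not say what it costs to reach the loss that uncompressed Adam reaches.

We determine how this cost depends on $d$ and $\cI$. Every coordinate-wise optimizer with bounded steps, including Adam, can be reproduced along its whole trajectory on a non-convex loss with $O(\sqrt{d\cI/\log(d/\cI)})$ bits per round, for a fixed horizon and accuracy. We prove a matching lower bound, up to constants, for arbitrary interactive protocols with up to $e^{\cI/2}$ local gradient evaluations. It holds for three clients and one step of Adam. The dependence on $d$ disappears if the optimizer is non-adaptive, or if one low-trace matrix dominates all Hessians. The upper bound rests on a dimension-free Taylor inequality, which extends the classical tail bound for quadratic forms of sub-Gaussian vectors to all functions whose Hessian has bounded nuclear norm at each point.
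\end{abstract}

\section{Introduction}

Training a model with $d$ parameters for $T$ rounds costs each client $O(dT)$ communication, and for deep models the factor $d$ dominates. Standard analyses of quantization, sparsification and sketching do not remove it. Compressing to $b$ numbers multiplies the variance by about $d/b$, and the bound on the number of rounds grows accordingly \citep{song}.

The Hessian spectrum offers a way out. If the absolute eigenvalues sum to $\cI$ times the largest one, isotropic noise should cost a factor $\cI$ in place of $d$. \citet{chen} apply this idea to adaptive optimizers. Their method, SAFL, feeds desketched updates to AMSGrad or Adam, and they state a stationarity bound with sketch size polylogarithmic in $d$. The aim is to keep the advantages of adaptivity while sending very little.

A stationarity bound cannot show that this aim is met. Non-adaptive methods with Gaussian directions already find stationary points at a dimension-free rate \citep{akiyama}, and different stationary points can have very different losses. Sketching also changes the optimizer. For a Gaussian sketch $S\in\R^{b\times d}$,
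\[
\E\,[S^\top Sg]_i^2=(1+1/b)\,g_i^2+\|g\|^2/b .
\]
The last term is the same for all coordinates and exceeds $g_i^2$ on all but $b$ of them. The second moments of SAFL therefore lose most of their coordinate-wise information.

We ask the question directly: \emph{how many bits are needed to reach the loss of the optimizer that sees the full averaged gradient?} We allow that optimizer a small error in each gradient, and we assume neither convexity nor stability of the trajectory. Table~\ref{tab} summarizes the answer. Our contributions are as follows.

(1) We prove a high-probability Taylor inequality under a pointwise bound on the intrinsic dimension (Theorem~\ref{thm:taylor}). Any $\sigma$-sub-Gaussian perturbation of an $L$-smooth loss leaves a second-order remainder $O(L\sigma^2\cI)$, although its length may be $\sigma\sqrt d$ and the Hessian eigenvectors may rotate arbitrarily along the way. Sub-Gaussian tails are also necessary for the inequality.

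(2) We give a protocol that reproduces any coordinate-wise optimizer with bounded steps, with communication growing as $\sqrt d$ (Theorem~\ref{thm:upper}). It tracks the loss and the gradient in every round and uses no convergence analysis of the optimizer.

(3) We prove a matching lower bound (Theorem~\ref{thm:lower}). There are losses of low intrinsic dimension on which one step of Adam reaches loss $0.1$, while protocols with fewer than a constant times $\sqrt{d\cI/\log(d/\cI)}$ bits stay at $0.9$ or above. Hence no choice of sketch, quantizer or error feedback retains the performance of Adam at logarithmic cost on this class.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Optimizer & Hessian condition & Communication\\
\midrule
Gradient descent, momentum & pointwise & $O(\cI)$ numbers (Proposition~\ref{prop:linear})\\
Adam & one dominating matrix & $O(\cI)$ bits (Proposition~\ref{prop:env})\\
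Adam & pointwise & $\Theta\big(\sqrt{d\cI/\log(d/\cI)}\big)$ bits (Corollary~\ref{cor:sharp})\\
\bottomrule
\end{tabular}
\caption{Cost of reproducing an optimizer. Only the dependence on $d$ and $\cI$ is shown.}
\label{tab}
\end{table}

\section{Related Works}

\textbf{Compressed adaptive methods.} One-bit Adam freezes the preconditioner after a warm-up and sends order $d$ bits per round \citep{tang}. \citet{wang} combine AMSGrad with contractive compression, with a rate that depends on $d$. SAFL \citep{chen} is our starting point. Its analysis applies an inner-product bound for fixed vectors to the Hessian eigenvectors, which it treats as constant. When the eigenvectors rotate, they depend on the sketch, and Theorem~\ref{thm:taylor} handles this dependence. We use no result of \citet{chen}, and our lower bound concerns a stronger goal than their stationarity statement. Random masks are a standard compressor \citep{konecny}. We draw them in advance, so that the server can keep exact optimizer states on the coordinates it will need.

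\textbf{Intrinsic dimension.} \citet{yue} introduced pointwise spectral sums in zeroth-order optimization, and their bounds beyond quadratics retain a term linear in $d$. Dimension-free guarantees under a fixed dominating matrix appear in \citet{core} and \citet{dpzero}. Closest to Theorem~\ref{thm:taylor}, \citet{akiyama} proves a descent inequality under the pointwise nuclear-norm condition, in expectation and for Gaussian directions. \citet{peng} separate randomized from deterministic zeroth-order methods under related conditions. We need sparse, non-Gaussian perturbations and high-probability control of both values and gradients.

\textbf{Probabilistic tools.} For quadratic functions, Theorem~\ref{thm:taylor} is the inequality of \citet{hkz} up to constants. Our proof borrows the convex-order form of Talagrand's comparison theorem \citep{vanhandel}, an entropic decomposition of the Gaussian measure \citep{hst}, and stochastic localization \citep{eldan}. We include proofs of the versions of the first two that we need. The lower bound combines hypercontractivity \citep{odonnell} with the usual hidden-direction argument of oracle complexity, as in \citet{carmon}.

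\section{Reproducing Adaptive Optimizers}

\subsection{Masked Adaptive FL}

There are $C$ clients with twice continuously differentiable losses $\cL^c:\R^d\to\R$, and $\cL=\frac1C\sum_c\cL^c$. All parties share randomness. We place the origin at the initial model and write $\|\cdot\|$ for the Euclidean norm.

An \emph{optimizer} is a sequence of measurable maps that turns input vectors $g_1,g_2,\dots$ into iterates $z_1=0$ and $z_{t+1}=\Phi_t(g_1,\dots,g_t)$, for $t\le T$.

\begin{definition}[Coordinate-wise Optimizer]
An optimizer is \emph{coordinate-wise with radius $R$} if $z_{t+1,i}$ depends on the inputs only through $g_{1,i},\dots,g_{t,i}$, and $|z_{t+1,i}|\le R/\sqrt d$ always.
\end{definition}

Adam and AMSGrad with $\beta_1^2<\beta_2$, AdaGrad, RMSProp and sign methods move each coordinate by $O(\eta)$ per step at learning rate $\eta$. They have radius $R=O(\eta T\sqrt d)$, the length of $T$ sign steps, for every stabilizer $\epsilon\ge0$. No continuity of $\Phi_t$ is required.

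\begin{algorithm}[h]
\caption{Masked Adaptive Federated Learning}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} coordinate-wise optimizer with radius $R$, rate $p$, tolerance $\gamma$
\STATE Draw shared masks $M_2,\dots,M_{T+1}\subseteq[d]$, putting each coordinate in each mask independently with probability $p$. Set $U_t=M_{t+1}\cup\dots\cup M_{T+1}$ and $x_1=0$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Client updates:} round the entries of $\nabla\cL^c(x_t)$ to the nearest multiples of $\gamma/\sqrt d$, and send those in $U_t$.
\STATE \textbf{Server updates:} average the messages to get $g_{t,i}$ and compute $z_{t+1,i}$, for $i\in U_t$.
\STATE For $i\in M_{t+1}$, broadcast an independent sign $\omega_i\in\{\pm1\}$ with mean $\sqrt d\,z_{t+1,i}/R$.
\STATE All parties set $x_{t+1}=\frac{R}{p\sqrt d}\sum_{i\in M_{t+1}}\omega_ie_i$.
\ENDFOR
\STATE \textbf{Output:} $x_{T+1}$
\end{algorithmic}
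\end{algorithm}

\begin{remark}[Mask Randomness]
Algorithm~\ref{alg} applies the nonlinearity before any sketching noise is added. The full vector $z_{t+1}$ is never formed, but it is well defined. It is independent of $M_{t+1}$, because future masks decide only which coordinates are stored. Thus $x_{t+1}$ is a fresh unbiased estimate of $z_{t+1}$.
\end{remark}

\subsection{Random Sketching}

We need one property of the reconstruction error.

\begin{property}[Sub-Gaussian Error]
A random vector $W$ is \emph{$\sigma$-sub-Gaussian} if $\E e^{\ip\theta W}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta\in\R^d$. This forces $\E W=0$. The coordinates need not be independent.
\end{property}

\begin{lemma}\label{lem:mask}
In Algorithm~\ref{alg}, conditionally on the masks and signs that produced $x_1,\dots,x_t$, the error $x_{t+1}-z_{t+1}$ has covariance at most $\frac{R^2}{pd}I_d$. It is $\sigma$-sub-Gaussian with
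\[
\sigma^2=\frac{8R^2}{p^2d\log(e/p)} .
\]
\end{lemma}

The covariance becomes small once $pd$ is a large constant. The sub-Gaussian parameter becomes small only when $pd$ is roughly $\sqrt d$. This difference accounts for the last two rows of Table~\ref{tab}.

\subsection{Communication Analysis}

\begin{assumption}[Bounded Client Gradients]\label{a:grad}
$\|\nabla\cL^c(x)\|\le G$ for all $c$ and $x$.
\end{assumption}

\begin{assumption}[Pointwise Intrinsic Dimension]\label{a:hess}
For some $\cI\ge1$ and all $x$, we have $\|\nabla^2\cL(x)\|_{\rm op}\le L$ and $\|\nabla^2\cL(x)\|_*\le\cI L$. Here $\|\cdot\|_*$ is the sum of the absolute eigenvalues.
\end{assumption}

Assumption~\ref{a:hess} holds for an $L$-smooth loss whose intrinsic dimension $\sum_i|\lambda_i|/\max_i|\lambda_i|$, as defined by \citet{chen}, is at most $\cI$ everywhere. It places no restriction on eigenvectors.

\begin{theorem}[Dimension-free Taylor Inequality]\label{thm:taylor}
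There is an absolute constant $K\ge1$ with the following property. Let $\cL$ satisfy Assumption~\ref{a:hess}, let $x\in\R^d$ and $u>0$, and let $W$ be $\sigma$-sub-Gaussian. With probability at least $1-3e^{-u}$,
\begin{align*}
|\cL(x+W)-\cL(x)-\ip{\nabla\cL(x)}W|&\le KL\sigma^2(\cI+u),\\
\|\nabla\cL(x+W)-\nabla\cL(x)\|^2&\le KL^2\sigma^2(\cI+u).
\end{align*}
\end{theorem}

Gaussian $W$ and quadratic $\cL$ show that both bounds are sharp up to $K$. The losses $\frac L2\ip vx^2$, for unit vectors $v$, show that any centered $W$ obeying them is $O(\sigma)$-sub-Gaussian.

\begin{definition}[Reproduction]\label{def:rep}
A \emph{$\gamma$-run} of an optimizer is a sequence $z_1=0$, $z_{t+1}=\Phi_t(g_1,\dots,g_t)$ with $\|g_t-\nabla\cL(z_t)\|\le\gamma$ for all $t\le T$. A point $\hat x$ \emph{reproduces} the optimizer if $\cL(\hat x)\le\cL(z_{T+1})+\gamma G/L$ for some $\gamma$-run. A sequence $x_1,\dots,x_{T+1}$ \emph{tracks} the optimizer if some $\gamma$-run satisfies
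\[
\|\nabla\cL(x_t)-\nabla\cL(z_t)\|\le\gamma,\qquad |\cL(x_t)-\cL(z_t)|\le\gamma G/L\qquad(t\le T+1).
\]
\end{definition}

Our upper bounds give tracking. Our lower bound applies to the weaker goal of reproduction. For the rest of this section, fix $0<\gamma\le\min\{G,LR\}$ and $\delta\in(0,1)$, and put
\begin{equation}\label{eq:k}
u=\log(7T/\delta),\qquad k=(LR/\gamma)^2(\cI+u).
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:grad} and~\ref{a:hess} hold, and let $k/d$ be at most a small absolute constant. Run Algorithm~\ref{alg} on any coordinate-wise optimizer of radius $R$, with $p^2\log(e/p)=128Kk/d$. With probability at least $1-\delta$, its iterates track the optimizer. In expectation, each client receives $O(b)$ bits and sends $O(Tb\log(2+G/\gamma))$ bits per round, where
\[
b=\sqrt{\frac{dk}{\log(d/k)}} .
\]
\end{theorem}

Consequently, any bound on the losses or gradient norms of the optimizer that tolerates gradient errors of size $\gamma$ transfers to Algorithm~\ref{alg}. This includes bounds on the quality of the basin it finds. The cost is polynomial in $T$ even when nearby trajectories separate exponentially fast.

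The next two statements show that the factor $\sqrt d$ requires both adaptivity and rotating curvature.

\begin{proposition}[Fixed Dominating Matrix]\label{prop:env}
Let Assumption~\ref{a:grad} hold. Suppose $-A\preceq\nabla^2\cL(x)\preceq A$ for all $x$, for an unknown matrix $A$ with $\|A\|_{\rm op}\le L$ and $\tr A\le\cI L$. If $p=8Tk/(\delta d)\le1$, then Algorithm~\ref{alg} tracks the optimizer with probability at least $1-\delta$. It uses $O(T^2k\delta^{-1}\log(2+G/\gamma))$ expected bits per client and round.
\end{proposition}

\begin{proposition}[Non-adaptive Optimizers]\label{prop:linear}
Let Assumptions~\ref{a:grad} and~\ref{a:hess} hold. Suppose $z_{t+1}=\sum_{s\le t}a_{t,s}g_s$ for fixed scalars with $G\sum_s|a_{t,s}|\le R$. Gaussian sketches of $O(k)$ real numbers per client and round track this optimizer with probability at least $1-\delta$.
\end{proposition}

\begin{remark}[Mini-batches and Local Steps]
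Clients may replace $\nabla\cL^c(x_t)$ by any vector of norm at most $G$ that is computed without using future masks. Let $\zeta_t$ be the average of these vectors minus $\nabla\cL(x_t)$. The proof of Theorem~\ref{thm:upper} is unchanged, except that the run now satisfies $\|g_t-\nabla\cL(z_t)-\zeta_t\|\le\gamma$.
\end{remark}

\subsection{Technical Results and Proof Sketch}

Theorem~\ref{thm:upper} follows by applying Theorem~\ref{thm:taylor} once per round (Appendix~\ref{app:upper}). The difficulty in Theorem~\ref{thm:taylor} is that the Hessian in Taylor's formula depends on $W$ and may align with it. Appendix~\ref{app:taylor} avoids this in three steps.

\textbf{Expectation.} We join $0$ to a Gaussian vector, and $W$ to a Gaussian vector with the same law, by continuous martingales. The diffusion matrices are bounded in operator norm, so It\^o's formula charges only the nuclear norm of the Hessian. This gives the following lemma.

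\begin{lemma}\label{lem:mean}
There is an absolute constant $c_0\ge 1$ such that, if $f\in C^2(\R^d)$ has $\|\nabla^2f\|_*\le\tau$ everywhere and $W$ is $\sigma$-sub-Gaussian, then $|\E f(x+W)-f(x)|\le c_0^2\sigma^2\tau$ for every $x$.
\end{lemma}

\textbf{Tails.} Every event of probability $q$ carries a tilted law under which $W$ is $\sqrt2\sigma$-sub-Gaussian around a mean of squared length at most $8\sigma^2\log(1/q)$. We apply Lemma~\ref{lem:mean} to this law, on the event that the remainder is large.

\textbf{Gradients.} A large gradient of the remainder lets us increase the remainder by a short move. The best such move defines a new function whose Hessian has at most twice the nuclear norm, and the tail bound applies to it too.

\section{A Matching Lower Bound for Arbitrary Protocols}

The server and clients may now exchange arbitrary binary messages in any number of rounds, with shared and private randomness and unlimited computation. Client $c$ learns about $\cL^c$ through an oracle that returns its value and derivatives at any chosen point. The server has no oracle and produces the output. This model includes local training, error feedback, and finite-precision SAFL with any sketch.

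The first step of bias-corrected Adam, for any $\beta_1,\beta_2$ and learning rate $d^{-1/2}$, is
\begin{equation}\label{eq:adam}
z_{2,i}=-\frac1{\sqrt d}\,\frac{g_{1,i}}{|g_{1,i}|+\epsilon},
\end{equation}
with $0/0=0$. It has radius $R=1$. We take $0\le\epsilon\le10^{-3}/\sqrt d$, which includes $\epsilon=10^{-8}$ for all $d\le10^{10}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $L_0,\cI_0,c_1>0$ such that the following holds whenever $\cI_0\le\cI\le c_1d$. There is a distribution over problems with three clients, in which every client loss, and hence the global loss, satisfies Assumptions~\ref{a:grad} and~\ref{a:hess} with $G=L=L_0$, and:
\begin{enumerate}
\item[(i)] With probability at least $0.99$, every $10^{-3}$-run of \eqref{eq:adam} has $\cL(z_2)\le0.1$.
\item[(ii)] Every protocol that makes at most $e^{\cI/2}$ oracle calls per client and sends at most
\[
B=\Big\lfloor\frac1{20}\sqrt{\frac{d\,\cI}{\log(d/\cI)}}\Big\rfloor
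\]
bits in total outputs a point with $\cL(\hat x)\ge0.9$, with probability at least $0.98$.
\end{enumerate}
\end{theorem}

For example, take $\cI=\log^2d$. Then any protocol with polynomially many gradient evaluations needs $\Omega(\sqrt{d\log d})$ bits to match one step of Adam.

\begin{corollary}[Sharp Cost of Adam]\label{cor:sharp}
Let $C=3$, $T=1$, $G=L=L_0$ and $\gamma=10^{-3}$. Let $\cI\ge\cI_0$, with $\cI/d$ below a small absolute constant. Among protocols with at most $e^{\cI/2}$ oracle calls per client, the worst-case expected number of bits needed to reproduce \eqref{eq:adam} with probability $2/3$, under Assumptions~\ref{a:grad} and~\ref{a:hess}, is
\[
\Theta\Big(\sqrt{d\,\cI/\log(d/\cI)}\Big).
\]
\end{corollary}

The proofs are in Appendix~\ref{app:lower}. The three initial gradients are proportional to random sign vectors $\alpha^1,\alpha^2,\alpha^3$. Adam takes their coordinate-wise majority,
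\[
\sign(\alpha_i^1+\alpha_i^2+\alpha_i^3)=\tfrac12(\alpha_i^1+\alpha_i^2+\alpha_i^3-\alpha_i^1\alpha_i^2\alpha_i^3).
\]
Its step thus has a component along the product of the three vectors, which no client knows. We place a basin in that direction. A short conversation can produce a point correlated with the product only if that point is very long or has a few very large entries. Such points can be excluded from the basin by a function whose Hessian has trace $O(\cI)$.

\begin{remark}[A Good Model Has a Short Description]
On the event in (i), Theorem~\ref{thm:taylor} shows that the set $\{\cL^1<0.2\}$ has probability at least $1/2$ under $N(z_2,\sigma^2I_d)$, for $\sigma^2$ a small multiple of $1/\cI$. By Cauchy--Schwarz its probability under $N(0,\sigma^2I_d)$ is at least $e^{-1/\sigma^2}/4$. In the construction $|\cL-\cL^1|\le0.2$. So client 1 can test $e^{O(\cI)}$ shared Gaussian points and, with constant probability, name one of loss below $0.4$ in $O(\cI)$ bits. The lower bound therefore does not come from the size of the answer, and the exponent in the limit on oracle calls is optimal up to a constant for this construction.
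\end{remark}

\begin{remark}[The Ratio Definition]
The construction can also be made to satisfy $\sum_i|\lambda_i|/\max_i|\lambda_i|=O(\cI)$ at every point. Append two coordinates and add the public term $10^{-2}(\cos y_1+\cos y_2+\cos(y_1+y_2))$. Its Hessian is periodic and never zero, so $\max_i|\lambda_i|$ is bounded below. Every loss value changes by at most $0.03$.
\end{remark}

\section{Conclusion}

Low intrinsic dimension makes momentum methods reproducible with dimension-free sketches. For Adam it lowers the cost from $d$ to about $\sqrt{d\cI}$, and in the worst case no further. A fixed dominating matrix restores a dimension-free cost. Our bounds match in $d$ and $\cI$ at constant horizon and accuracy. We have not determined the optimal dependence on $T$ or $\gamma$, and the factors of $T$ in Theorem~\ref{thm:upper} would need to be reduced before it gives savings for long training runs.

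\appendix

\section{Lemmas for Random Sketching}

Throughout the appendices, $Z$ denotes a standard Gaussian vector of the appropriate dimension.

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Define $g_t\in\R^d$ as the average of the full rounded client gradients, and $z_{t+1}=\Phi_t(g_1,\dots,g_t)$. The sets $U_t$ decrease, so the server has the complete input history of each $i\in U_t$ and computes $z_{t+1,i}$ correctly. By induction, $x_1,\dots,x_t$ and $z_{t+1}$ are functions of $M_2,\dots,M_t$ and the randomness used for their signs. They are therefore independent of $M_{t+1},\dots,M_{T+1}$.

Conditionally on that past, $x_{t+1,i}=R\xi_i/(p\sqrt d)$, where the $\xi_i\in\{-1,0,1\}$ are independent, $\P(\xi_i\ne0)=p$, and $\E x_{t+1,i}=z_{t+1,i}$. This gives the covariance bound.

Put $\ell=\log(e/p)$. If $|\theta|\le\ell/2$, then $pe^{|\theta|}\le e^{1-\ell/2}\le2/\ell$, so
\[
\E e^{\theta\xi_i}\le1+\theta\E\xi_i+\tfrac12p\theta^2e^{|\theta|}\le\exp(\theta\E\xi_i+\theta^2/\ell).
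\]
If $|\theta|>\ell/2$, then $\theta(\xi_i-\E\xi_i)\le2|\theta|\le4\theta^2/\ell$. Hence $\xi_i-\E\xi_i$ is $\sqrt{8/\ell}$-sub-Gaussian. Independence and rescaling finish the proof.
\end{proof}

We use Talagrand's comparison theorem \citep[Section~8.6]{vershynin}. There is an absolute constant $c_0\ge1$ such that, in every dimension, every $1$-sub-Gaussian $W$ and every finite nonempty set $\mathcal T$ of vectors satisfy
\begin{equation}\label{eq:tal}
\E\max_{v\in\mathcal T}\ip vW\le c_0\,\E\max_{v\in\mathcal T}\ip vZ .
\end{equation}
The next lemma is from \citet{vanhandel}, who builds on a tensorization argument of J.~Liu.

\begin{lemma}\label{lem:cx}
If $W$ is $1$-sub-Gaussian and $h(y)=\max_{j\le J}(\ip{v_j}y+m_j)$, then $\E h(W)\le\E h(c_0Z)$.
\end{lemma}

\begin{proof}
Let $j(y)$ be the first maximizing index and $\bar m=\E m_{j(W)}$. Fix $\kappa>0$. Let $\mathcal T_N$ be the nonempty set of sequences $(j_1,\dots,j_N)$ with $\sum_lm_{j_l}\ge N(\bar m-\kappa)$. The concatenation of independent copies $W_1,\dots,W_N$ is $1$-sub-Gaussian. By \eqref{eq:tal},
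\[
\E\max_{\mathcal T_N}\sum_l\ip{v_{j_l}}{W_l}\le\E\max_{\mathcal T_N}\sum_l\ip{v_{j_l}}{c_0Z_l}\le N\big(\E h(c_0Z)-\bar m+\kappa\big).
\]
By the law of large numbers, $(j(W_l))_l\in\mathcal T_N$ with probability tending to one. The sums for any two sequences differ by at most $2\max_j\|v_j\|\sum_l\|W_l\|$. Cauchy--Schwarz on the complementary event then shows that the left side is at least $N(\E h(W)-\bar m)-o(N)$. Divide by $N$, let $N\to\infty$, and let $\kappa\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:taylor}}\label{app:taylor}

\subsection{Proof of Lemma~\ref{lem:mean}}

Call a law \emph{strongly log-concave} if its density is proportional to $e^{-\|y\|^2/2-V(y)}$ for a smooth convex $V$.

\begin{lemma}\label{lem:loc}
Let $f\in C^2$ have $\|\nabla^2f\|_*\le\tau$ everywhere, and let $Y$ be strongly log-concave. Then $|\E f(Y)-f(\E Y)|\le\tau/2$.
\end{lemma}

\begin{proof}
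Observe $\theta_t=tY+B_t$, where $B$ is an independent standard Brownian motion. Let $a_t$ and $A_t$ be the conditional mean and covariance of $Y$ given the observations up to time $t$. The stochastic localization equation \citep{eldan,em} states that $da_t=A_t\,d\widetilde B_t$ for a standard Brownian motion $\widetilde B$, with $a_0=\E Y$.

The conditional density is proportional to $\exp(\ip{\theta_t}y-(1+t)\|y\|^2/2-V(y))$. The Brascamp--Lieb variance inequality gives $0\preceq A_t\preceq I_d/(1+t)$. Since $\nabla f$ is Lipschitz and $a_t$ is bounded in $L^2$, the stochastic integral in It\^o's formula has mean zero. Therefore
\[
|\E f(a_t)-f(a_0)|=\frac12\Big|\int_0^t\E\tr\big(\nabla^2f(a_s)A_s^2\big)\,ds\Big|\le\frac\tau2\int_0^\infty\frac{ds}{(1+s)^2}=\frac\tau2 .
\]
Finally, $\E\|a_t-Y\|^2\le d/(1+t)\to0$, so $\E f(a_t)\to\E f(Y)$.
\end{proof}

The following decomposition is adapted from \citet{hst}.

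\begin{lemma}\label{lem:mix}
Let $W$ be $(1/c_0)$-sub-Gaussian, taking finitely many values $w_j$ with probabilities $p_j>0$. For each $r\in(0,1)$, the law of $Z$ is a mixture $\sum_jp_j\nu_j$, where $\nu_j$ is strongly log-concave with mean $rw_j$.
\end{lemma}

\begin{proof}
For scalars $m_j$ and vectors $v_j$, define
\[
\Psi(m,v)=\E\log\sum_jp_je^{m_j+\ip{v_j}Z}-\sum_jp_j\big(m_j+r\ip{v_j}{w_j}\big).
\]
Because $\E W=\E Z=0$, adding the same pair to every $(m_j,v_j)$ leaves $\Psi$ unchanged. We may thus restrict to $\sum_jp_jm_j=0$ and $\sum_jp_jv_j=0$. On this subspace $h=\max_j(m_j+\ip{v_j}\cdot)$ is nonnegative, and it vanishes identically only when $(m,v)=0$. The subtracted sum is at most $r\E h(W)$, which is at most $r\E h(Z)$ by Lemma~\ref{lem:cx}. Hence
\[
\Psi(m,v)\ge\log\min_jp_j+(1-r)\E h(Z).
\]
As a function of $(m,v)$, the quantity $\E h(Z)$ is continuous, positively homogeneous and positive away from zero. So $\Psi$ is coercive on the subspace and has a global minimizer.

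At that minimizer, put
\[
\rho_j(y)=\frac{e^{m_j+\ip{v_j}y}}{\sum_lp_le^{m_l+\ip{v_l}y}} .
\]
The first-order conditions read $\E\rho_j(Z)=1$ and $\E[Z\rho_j(Z)]=rw_j$. Moreover, $-\log\rho_j$ is smooth and convex, and $\sum_jp_j\rho_j=1$. Let $\nu_j$ have density $\rho_j$ with respect to the law of $Z$.
\end{proof}

To prove Lemma~\ref{lem:mean}, translate and rescale so that $x=0$ and $c_0\sigma=1$. If $W$ has finite support, Lemmas~\ref{lem:loc} and~\ref{lem:mix} give $|\E f(Z)-\E f(rW)|\le\tau/2$. Lemma~\ref{lem:loc} also gives $|\E f(Z)-f(0)|\le\tau/2$. Add these and let $r\to1$.

For general $W$, take conditional expectations along increasing finite partitions that generate $W$. By Jensen's inequality they are sub-Gaussian with the same parameter, and they converge to $W$ in $L^2$. Since $\nabla f$ is Lipschitz, the bound passes to the limit. \qed

\subsection{From Expectations to Tails}

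\begin{lemma}\label{lem:tail}
Let $f\in C^2$ satisfy $\|\nabla^2f(y)\|_*\le\tau$ and $f(y)\le D\|y\|^2$ for all $y$, where $D>0$. If $W$ is $\sigma$-sub-Gaussian with $\sigma>0$, then
\[
\P\big(f(W)>2c_0^2\sigma^2\tau+8D\sigma^2u\big)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Call the event $E$ and suppose $q=\P(E)>0$. Put
\[
\Lambda(\theta)=\log\E[e^{\ip\theta W}\mid E]\le\sigma^2\|\theta\|^2/2+\log(1/q).
\]
The function $\Lambda(\theta)-\sigma^2\|\theta\|^2$ therefore has a maximizer $\theta_*$. Comparing with its value $0$ at the origin gives $\sigma^2\|\theta_*\|^2\le2\log(1/q)$. So $\mu=2\sigma^2\theta_*$ satisfies $\|\mu\|^2\le8\sigma^2\log(1/q)$.

Let $\nu$ be the probability measure with density proportional to $\mathbf 1_Ee^{\ip{\theta_*}W}$. Maximality gives, for every $\theta$,
\[
\log\E_\nu e^{\ip\theta W}=\Lambda(\theta_*+\theta)-\Lambda(\theta_*)\le\ip\mu\theta+\sigma^2\|\theta\|^2 .
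\]
Thus $W-\mu$ is $\sqrt2\sigma$-sub-Gaussian under $\nu$. Since $\nu(E)=1$, Lemma~\ref{lem:mean} yields
\[
2c_0^2\sigma^2\tau+8D\sigma^2u\le\E_\nu f(W)\le f(\mu)+2c_0^2\sigma^2\tau\le8D\sigma^2\log(1/q)+2c_0^2\sigma^2\tau .
\]
Hence $q\le e^{-u}$.
\end{proof}

\subsection{Completing the Proof}

Let $f(y)=\cL(x+y)-\cL(x)-\ip{\nabla\cL(x)}y$, so that $|f(y)|\le L\|y\|^2/2$. Applying Lemma~\ref{lem:tail} to $f$ and $-f$ shows that, with probability at least $1-2e^{-u}$,
\[
|f(W)|\le L\sigma^2(2c_0^2\cI+4u).
\]

Next define $f^+(y)=\max_v\{f(y+v)-L\|v\|^2\}$. The objective is strongly concave in $v$. At its maximizer, $y'=y+v$ solves $y=y'-\nabla f(y')/(2L)$. The inverse function theorem shows that $y'$ is a $C^1$ function of $y$, and $\nabla f^+(y)=\nabla f(y')$. With $H=\nabla^2f(y')$,
\[
\nabla^2f^+(y)=H\big(I_d-H/(2L)\big)^{-1},\qquad\text{so}\qquad\|\nabla^2f^+(y)\|_*\le2\cI L .
\]
Also $f(y+v)\le L\|y\|^2+L\|v\|^2$, so $f^+(y)\le L\|y\|^2$. By Lemma~\ref{lem:tail}, with probability at least $1-e^{-u}$ we have $f^+(W)\le L\sigma^2(4c_0^2\cI+8u)$.

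Choosing $v=\nabla f(y)/(3L)$ and using smoothness gives $f^+(y)\ge f(y)+\|\nabla f(y)\|^2/(6L)$. On the intersection of the events above,
\[
\|\nabla f(W)\|^2\le6L\big(f^+(W)-f(W)\big)\le L^2\sigma^2(36c_0^2\cI+72u).
\]
The theorem follows with $K=72c_0^2$. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

With $u$ and $k$ as in \eqref{eq:k}, put
\[
\sigma_0^2=\frac{R^2}{16Kk}=\frac{\gamma^2}{16KL^2(\cI+u)} .
\]
Let $z$ be fixed and let $W$ be $\sigma_0$-sub-Gaussian. Then $|\ip{\nabla\cL(z)}W|\le G\sigma_0\sqrt{2u}$ except with probability $2e^{-u}$. Combining this with Theorem~\ref{thm:taylor}, with probability at least $1-5e^{-u}$,
\begin{equation}\label{eq:step}
\|\nabla\cL(z+W)-\nabla\cL(z)\|\le\frac\gamma4,\qquad
|\cL(z+W)-\cL(z)|\le\frac{\sqrt2\gamma G}{4L}+\frac{\gamma^2}{16L}\le\frac{\gamma G}{2L}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

The function $p^2\log(e/p)$ increases from $0$ to $1$ on $(0,1]$, so $p$ is well defined. By Lemma~\ref{lem:mask}, each $x_t-z_t$ with $2\le t\le T+1$ is conditionally $\sigma_0$-sub-Gaussian, and $x_1=z_1$. A union bound gives \eqref{eq:step} at all these times with probability at least $1-\delta$.

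Rounding changes each client gradient by at most $\gamma/2$ in norm. Hence $\|g_t-\nabla\cL(z_t)\|\le\gamma/2+\gamma/4$. So $(z_t)$ is a $\gamma$-run, and $(x_t)$ tracks it.

To count bits, write $y=128Kk/d$. Then $p\le\sqrt y$, so $\log(e/p)\ge\frac12\log(e/y)$ and $p^2\le2y/\log(e/y)$. This gives $pd=O(b)$, which bounds the expected downlink.

On the uplink, a rounded entry is an integer $n_i$ times $\gamma/\sqrt d$. A prefix code stores it in $O(\log(2+|n_i|))$ bits. We have $d^{-1}\sum_i|n_i|\le G/\gamma+1/2$, so by concavity all $d$ entries together need $O(d\log(2+G/\gamma))$ bits. Each entry belongs to $U_t$ with probability at most $Tp$, independently of $x_t$. The uplink bound follows. \qed

\subsection{Proof of Proposition~\ref{prop:env}}

Any symmetric $H$ with $-A\preceq H\preceq A$ satisfies $|v^\top HW|\le\|A^{1/2}v\|\,\|A^{1/2}W\|$. Integrating along a segment gives
\[
\|\nabla\cL(z+W)-\nabla\cL(z)\|^2\le L\,W^\top AW,\qquad
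|\cL(z+W)-\cL(z)-\ip{\nabla\cL(z)}W|\le\tfrac12W^\top AW .
\]
By Lemma~\ref{lem:mask}, $W_t=x_t-z_t$ is conditionally centered, with covariance at most $\delta\gamma^2I_d/(8TL^2\cI)$. Markov's inequality and a union bound show that, with probability at least $1-\delta$, for all $t$,
\[
W_t^\top AW_t\le\frac{\gamma^2}{4L},\qquad|\ip{\nabla\cL(z_t)}{W_t}|\le\frac{\gamma G}{2L}.
\]
The gradient error is then at most $\gamma/2$ before rounding and at most $\gamma$ after it. The loss error is at most $\gamma G/L$. Bits are counted as above, with $pd=8Tk/\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

Client $c$ keeps $z_{t+1}^c=\sum_sa_{t,s}\nabla\cL^c(x_s)$. The average $z=z_{t+1}$ has norm at most $R$. Draw a fresh shared matrix $S\in\R^{m\times d}$ with independent $N(0,1/m)$ entries, where $m=\lceil64Kk\rceil$. Clients send $Sz_{t+1}^c$, the server returns the average, and all parties set $x_{t+1}=S^\top Sz$.

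By rotation invariance, $S^\top Sz$ has the law of $qz+\sqrt{q/m}\,\|z\|\,\Pi Z$. Here $\Pi$ projects onto $z^\perp$, and $q\sim\chi_m^2/m$ is independent of $Z$. Since $m\ge u$, the standard chi-square tail bound gives, except with probability $2e^{-u}$,
\[
|q-1|\le4\sqrt{u/m}\le\frac{\gamma}{2LR}\le\frac12 .
\]
On this event, moving from $z$ to $qz$ changes the gradient by at most $\gamma/2$ and the loss by at most $\gamma G/(2L)$. Given such a $q$, the remaining term is $\sigma_0$-sub-Gaussian, so \eqref{eq:step} applies at $qz$. The total failure probability is at most $7Te^{-u}=\delta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take $\cI_0$ large and $c_1$ small. Then $\cI\le B<d$, and both $\cI/d$ and $B/d$ are as small as needed. Write $\|x\|_{(B)}$ for the sum of the $B$ largest absolute entries of $x$.

\subsection{Products of Sign Vectors after a Short Conversation}

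Let $\mu$ be the uniform measure on $\{\pm1\}^d$. We use two-function hypercontractivity \citep[Chapters~9--10]{odonnell} in the following form. Suppose the pairs $(X_i,X_i')$ are independent, have uniform marginals on $\{\pm1\}$, and satisfy $|\E X_iX_i'|\le\rho\le1$. Then, for all sets $A,A'$,
\begin{equation}\label{eq:hyper}
\P(X\in A,\ X'\in A')\le\big(\mu(A)\mu(A')\big)^{1/(1+\rho)} .
\end{equation}
Unequal or negative correlations are covered by tensorizing the one-bit inequality and flipping signs.

\begin{lemma}\label{lem:rect}
Let $(X,X')$ be uniform on $A\times A'$, where $\mu(A)\mu(A')\ge e^{-B}$. For every fixed $y\in\R^d$,
\[
\P\Big(\sum_iy_iX_iX_i'>2\|y\|_{(B)}+\sqrt{2\cI}\,\|y\|\Big)\le e^{-\cI}.
\]
\end{lemma}

\begin{proof}
The $B$ entries of largest absolute value contribute at most $\|y\|_{(B)}$. Set them to zero to obtain $y'$, so that $\|y'\|_\infty\le\|y\|_{(B)}/B$. For $\lambda>0$, put $\rho_i=\tanh(\lambda y_i')$ and $\rho=\max_i|\rho_i|\le\lambda\|y\|_{(B)}/B$. Then
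\[
\E e^{\lambda\sum_iy_i'X_iX_i'}=\prod_i\cosh(\lambda y_i')\cdot\E\prod_i(1+\rho_iX_iX_i').
\]
The last expectation is the probability of $A\times A'$ under correlations $\rho_i$, divided by $\mu(A)\mu(A')$. By \eqref{eq:hyper} it is at most $e^{B\rho}$. So the display is at most $\exp(\lambda^2\|y\|^2/2+\lambda\|y\|_{(B)})$. Chernoff's bound finishes the proof.
\end{proof}

\subsection{A Convex Barrier with Small Hessian Trace}

\begin{lemma}\label{lem:barrier}
There is a smooth convex function $F:\R^d\to\R$ such that:
\begin{enumerate}
\item[(a)] $F(x)\ge d^{-1/2}\big(2\|x\|_{(B)}+\sqrt{2\cI}\,\|x\|\big)$ for all $x$;
\item[(b)] $\|\nabla F\|\le3$, $\|\nabla^2F\|_{\rm op}\le102$ and $\tr\nabla^2F\le202\,\cI$ everywhere;
\item[(c)] $F(x)\le0.03$ whenever $\|x\|_\infty\le d^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=B/(\cI\sqrt d)$ and $F=P+Q$, where
\[
P(x)=\sqrt{10^{-4}+\frac{2\cI\|x\|^2}d},\qquad
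Q(x)=\frac2{\sqrt d}\min_{\theta\in\R}\Big\{B\theta+s\sum_i\log\big(1+2e^{-\theta/s}\cosh(x_i/s)\big)\Big\}.
\]
Each term $s\log(\cdot)$ is at least $\max\{0,|x_i|-\theta\}$. The expression in braces is therefore at least $\|x\|_{(B)}$, which proves (a).

The function $P$ satisfies $\|\nabla P\|\le\sqrt{2\cI/d}\le1$ and $0\preceq\nabla^2P\preceq(200\,\cI/d)I_d$.

The expression in braces is smooth and jointly convex in $(x,\theta)$. As a function of $\theta$ it has positive second derivative, and it is coercive because $0<B<d$. Its minimizer is thus smooth in $x$. At the minimizer,
\[
\sum_i\pi_i=B,\qquad\text{where}\qquad\pi_i=\frac{2e^{-\theta/s}\cosh(x_i/s)}{1+2e^{-\theta/s}\cosh(x_i/s)}\in(0,1).
\]
We have $\partial_iQ=2\pi_i\tanh(x_i/s)/\sqrt d$, so $\|\nabla Q\|\le2$ and $\|\nabla Q\|_1\le2B/\sqrt d$. At fixed $\theta$, the Hessian in $x$ of the expression in braces is diagonal with entries at most $\pi_i/s$. Minimizing over $\theta$ takes a Schur complement, so
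\[
0\preceq\nabla^2Q\preceq\frac{2\cI}B\,{\rm diag}(\pi).
\]
This matrix has operator norm at most $2$ and trace $2\cI$, which proves (b).

Taking $\theta=s\log(2d/B)$ gives
\[
Q(0)\le\frac{2B^2}{\cI d}\log\frac{2ed}B\le\frac{4B^2}{\cI d}\log\frac d\cI\le0.01 .
\]
If $\|x\|_\infty\le d^{-1/2}$, then $Q(x)\le0.01+2B/d$ and $P(x)\le0.01+\sqrt{2\cI/d}$. This proves (c) for small $c_1$.
\end{proof}

\subsection{The Hard Problem}

Draw $\alpha^1,\alpha^2,\alpha^3$ independently from $\mu$, and put $w_i=\alpha_i^1\alpha_i^2\alpha_i^3/\sqrt d$. Fix a smooth $\phi:\R\to[0,1]$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.3,\infty)$. Define
\[
\cL_0^c(x)=1+\frac1{10}\sin\frac{\ip{\alpha^c}x}{\sqrt d},\qquad
\cL^c(x)=\cL_0^c(x)-\phi\big(\ip wx-F(x)\big).
\]
With $v=w-\nabla F(x)$, we have $\|v\|\le4$ and
\[
\nabla\cL^c=\nabla\cL_0^c-\phi'v,\qquad\nabla^2\cL^c=\nabla^2\cL_0^c-\phi''vv^\top+\phi'\nabla^2F .
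\]
The first two Hessian terms have rank at most one and bounded norm. By Lemma~\ref{lem:barrier}(b), Assumptions~\ref{a:grad} and~\ref{a:hess} hold for every $\cL^c$ with an absolute constant $G=L=L_0$.

\subsection{Adam Succeeds}

The term involving $\phi$ vanishes near the origin. Hence $g=\nabla\cL(0)=(\alpha^1+\alpha^2+\alpha^3)/(30\sqrt d)$, and $|g_i|\ge1/(30\sqrt d)$ for all $i$.

Put $z^*=-\sign(g)/\sqrt d$. The variable $d\,w_iz_i^*$ equals $-1$ if the three signs at coordinate $i$ agree, and $+1$ otherwise. These variables are independent with mean $1/2$. By Hoeffding's inequality, $\ip w{z^*}\ge0.45$ with probability at least $1-e^{-d/800}\ge0.99$.

Now let $\|\tilde g-g\|\le10^{-3}$ and $r_i=\tilde g_i/(|\tilde g_i|+\epsilon)$. Then $|r_i|\le1$ and
\[
r_i|g_i|-g_i=r_i\big(|g_i|-|\tilde g_i|-\epsilon\big)+(\tilde g_i-g_i).
\]
It follows that $|r_i-\sign g_i|\le30\sqrt d\,(2|\tilde g_i-g_i|+\epsilon)$. So $z_2=-r/\sqrt d$ satisfies
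\[
\|z_2-z^*\|\le30\big(2\cdot10^{-3}+\epsilon\sqrt d\big)\le0.09 .
\]
By Lemma~\ref{lem:barrier}(c), $\ip w{z_2}-F(z_2)\ge0.45-0.09-0.03>0.3$. Thus $\cL^c(z_2)\le0.1$ for each $c$, which proves (i).

\subsection{Short Protocols Fail}

Fix all the randomness of the protocol. Give $\alpha^c$ to client $c$ and make every message public; this only helps the protocol. Consider the \emph{null execution}, in which client $c$'s oracle answers according to $\cL_0^c$. If it is about to exceed either budget, the client concerned makes no further queries or the conversation stops, respectively.

The null execution is a deterministic protocol in which client $c$ has input $\alpha^c$. It has at most $2^B$ transcripts, and the inputs leading to each transcript form a product set $A_1\times A_2\times A_3$. Transcripts of probability below $e^{-B}$ have total probability at most $(2/e)^B\le0.01$.

Fix any other transcript. Call a point $x$ \emph{active} if $\ip wx>F(x)$. Condition also on $\alpha^1$. This determines all the queries of client 1, while $(\alpha^2,\alpha^3)$ is uniform on $A_2\times A_3$ with $\mu(A_2)\mu(A_3)\ge e^{-B}$. For each query $x$, apply Lemma~\ref{lem:rect} with $y_i=\alpha_i^1x_i/\sqrt d$. By Lemma~\ref{lem:barrier}(a), the query is active with probability at most $e^{-\cI}$. The same argument applies to the other two clients and to the output. So the probability that any query or the output of the null execution is active is at most
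\[
0.01+(3e^{\cI/2}+1)e^{-\cI}\le0.02 .
\]

Near an inactive point, $\cL^c$ and $\cL_0^c$ coincide. If no null query is active, induction over the steps of the protocol shows that the real and null executions are identical. If the output is inactive too, its loss is at least $0.9$. Averaging over the protocol's randomness proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

Theorem~\ref{thm:upper} with $R=T=1$ and $\delta=1/3$ has $k=O(\cI)$ and makes one oracle call per client. This gives the upper bound.

Conversely, suppose a protocol reproduces Adam with probability $2/3$ on every problem, using at most $B/10$ expected bits. Stop it after $B$ bits, which affects it with probability at most $0.1$. By (i) and Definition~\ref{def:rep}, the stopped protocol outputs a point of loss at most $0.101$ on the hard distribution with probability at least $2/3-0.1-0.01$. This contradicts (ii). \qed

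\end{document}
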